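# ON AN EXPONENTIAL GAP BETWEEN RELAXATION AND UNSTABILIZED COLUMN GENERATION FOR TRANSPORTATION PROBLEMS WITH UNIT DEMANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goffin proposed the relaxation method as a replacement for Dantzig–Wolfe decomposition, with the transportation problem as his example. We prove that, when demands are unit, the replacement turns an exponential worst case into a polynomial one. For integer costs, projections followed by reflexions, combined with bisection and rounding, find the optimal value and optimal prices in polynomially many steps. Column generation can need $2^n$ iterations with $O(n)$ origins, polynomially many destinations and polynomially bounded costs. It can also need $2^n$ iterations on assignment problems, and on Held–Karp 1-tree programs, of size polynomial in $n$. The lower bounds concern the unstabilized method with one convexity row, started from the slack basis with an artificial variable of specified cost. They use neither degeneracy nor ties, and hold whichever nonbasic columns are retained.

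## SYNOPSIS

Both methods work on the same master program and call the same subproblem once per step. We count these calls.

Chapter I defines the methods and reviews earlier work.

Chapter II contains the technical lemmas. The first bounds the distance to a level set of the dual function. The others describe a family of transportation problems, and the weights and prices of certain bases of their master programs.

Chapter III gives the two main theorems.

(i) Suppose the data are integers, with $r$ origins, total demand $D$ and costs in $[0,C]$. If the target exceeds the minimum of the dual function by at least $1/2$, the relaxation method, with an explicit schedule of parameters, terminates within $O(rD^2(r^2\log 2D+\log C))$ steps.

(ii) There are problems with $106n+1$ origins, $O(n^6)$ unit demands and costs at most $n^{11}$ on which column generation, as defined in (1.2.2), counts through all $n$-digit binary numbers. The same happens on assignment problems of order $O(n^6)$.

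Chapter IV carries the lower bound over to the traveling salesman problem and records the limits of the results.

# CHAPTER I

# TWO METHODS FOR ONE PROGRAM

## 1.0 Normals Versus Columns

Held and Karp [10] first tried to compute their bound for the traveling salesman problem by column generation, and found it slow. They then turned to relaxation [11].

Goffin's thesis [6] develops the theory of finite convergence of the relaxation method, in the hope that it will outperform decomposition in general. Its paragraph (4.3.3) sets up the comparison on the decomposition of the transportation problem due to Williams [20]. Its paragraph 4.2 asks for bounds on the number of steps, and recommends raising the relaxation parameter from 1 to about 2 as the solution set is approached. The size of the advantage is left to experiment.

We settle the worst-case comparison on that example, for unit demands, using a schedule of the recommended kind.

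## 1.1 Preliminaries

There are $r$ origins with positive integer stocks $a_k$, and $m$ destinations with positive integer demands $d_j$, where $\sum a_k=\sum d_j=D$. The unit costs $c_{kj}$ are non-negative integers, and the largest is $C\ge1$. We maximize the *values* $v_{kj}=C-c_{kj}$, which is equivalent to minimizing cost. In an *assignment problem* all stocks and demands equal 1.

(1.1.1) A *column* $\sigma$ sends each destination $j$ to one origin $\sigma(j)$, regardless of the stocks. Its *loads* and its *value* are
$$\ell^\sigma_k=\sum_{j:\,\sigma(j)=k}d_j,\qquad \beta^\sigma=\sum_j d_jv_{\sigma(j)j}.$$

(1.1.2) The *master program* is
$$\max\sum_\sigma\beta^\sigma\mu^\sigma\quad\text{subject to}\quad\sum_\sigma\ell^\sigma\mu^\sigma\le a,\quad\sum_\sigma\mu^\sigma=1,\quad\mu\ge0 .$$
Since total stock equals total demand, the inequalities hold with equality at every feasible point.

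(1.1.3) Put $g^\sigma=a-\ell^\sigma$. The *dual function* of the prices $p\in\mathbb R^r$ is
$$f(p)=\max_\sigma\big(\beta^\sigma+\langle g^\sigma,p\rangle\big)=\langle a,p\rangle+\sum_jd_j\max_k(v_{kj}-p_k).$$
Its minimum $f^*$ is the optimal value of the master program. We call $v_{kj}-p_k$ a *net value*. The *subproblem* at $p$ returns a maximizing column, by sending each destination to an origin of largest net value.

The level set $P_w=\{p\mid f(p)\le w\}$ is a polyhedron with one inequality per column. We write $\|\cdot\|$ for the Euclidean norm, so that $\|g^\sigma\|\le2D$. A statement in square brackets stands for 1 if it is true and 0 otherwise.

## 1.2 The Two Methods

(1.2.1) The *relaxation method* with target $w$ stops if $f(p^q)\le w$. Otherwise it takes the column $\sigma$ returned by the subproblem and sets
$$p^{q+1}=p^q-\lambda^q\,\frac{f(p^q)-w}{\|g^\sigma\|^2}\,g^\sigma .$$
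This is the maximal residual method of [1], [15], [6] applied to $P_w$. A step with $\lambda^q=1$ is a projection, and a step with $\lambda^q=2$ is a reflexion.

(1.2.2) *Column generation* [4] gives each inequality of (1.1.2) a slack variable. It gives the convexity row an artificial variable of cost $DC$, that is, of value 0. These variables form the first basis and are always kept. An iteration consists of the following steps.

(i) Solve the master program restricted to the columns at hand.

(ii) Solve the subproblem at the multipliers $p$ of the stock rows.

(iii) Add the resulting column if its reduced value is positive, and otherwise stop.

Any generated columns which are nonbasic after (i) may be discarded.

The artificial variable does not change the optimal value: a partial shipment can be completed from the remaining stocks, and values are non-negative. In the dual space, (1.2.2) is the cutting plane method of Kelley [12].

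## 1.3 Earlier Work

Agmon [1] proved geometric convergence of the relaxation method. Motzkin and Schoenberg [15] proved that reflexions terminate on full dimensional polyhedra, and Goffin [6], [8] extended this to a range of parameters. These termination proofs give no step count.

On general systems the method is exponential [9]. Rates for subgradient methods are given in [7], and Maurras, Truemper and Akgül [14] obtained polynomial relaxation algorithms for a class of programs including totally unimodular ones. Thus the fast approach to $P_w$ in Theorem (3.1.1) follows known lines. What that theorem adds is a polynomial bound on exact termination, for a system of $r^m$ inequalities. Its proof borrows the threshold rounding of discrete convex analysis [16]. It also borrows the idea of counting the scales at which a sum of given numbers can lie, which Radzik [19] used for Newton's method.

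The lower bound is our principal result. Its closest predecessor is Nemirovski's exponential example for Kelley's method (see [17, §3.3]). That example is not polyhedral, and it chooses unfavorably among the minimizers of the model. Three other lower bounds are related.

- Klein and Young [13] give polynomial lower bounds for approximation algorithms of Dantzig–Wolfe type.
- Zhang and Sandholm [22] give exponential bounds for the double oracle method in succinctly described games.
- Zadeh [21] gives exponential network examples for the ordinary simplex method, using exponentially large data.

The lack of general guarantees for the standard cutting plane loop is noted in [3], and for column generation in [2]. We know of no earlier superpolynomial bound for the transportation, assignment or 1-tree master programs. Forcing an algorithm to simulate a binary counter is a familiar plan in the study of pivot rules; see for instance [5].

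# CHAPTER II

# TOOLS

## 2.1 Distances to a Level Set

For $\theta\in[0,1)$ let $p^{(\theta)}$ be the integer vector with components $\lfloor p_k+\theta\rfloor$.

(2.1.1) LEMMA.

(i) $f(p)=\int_0^1f(p^{(\theta)})\,d\theta$. In particular $f^*$ is an integer.

(ii) If $f(p)\ge w\ge f^*$, there is $p'\in P_w$ with $\|p-p'\|_\infty\le f(p)-w$.

*Proof.* The mean of $\lfloor x+\theta\rfloor$ is $x$. As the values are integers,
$$\max_k\big(v_{kj}-p^{(\theta)}_k\big)=-\big\lfloor\min_k(p_k-v_{kj})+\theta\big\rfloor .$$
This gives (i).

Let $f(p)=f^*+\varepsilon$, and suppose first that $\varepsilon<1$. Since $f$ is integer at integer points, the set of $\theta$ for which $p^{(\theta)}$ is not optimal has measure at most $\varepsilon$. The mean $p^*$ of $p^{(\theta)}$ over the other $\theta$ is optimal, by convexity. All the $p^{(\theta)}$ lie in one unit cube and their overall mean is $p$. Hence $\|p-p^*\|_\infty\le\varepsilon$.

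For general $\varepsilon$, let $p^*$ be an optimal point nearest to $p$ in the maximum norm. For $0<s\le1$, the point $p^*+s(p-p^*)$ is at distance $s\|p-p^*\|_\infty$ from the optimal set, and $f$ is at most $f^*+s\varepsilon$ there. Taking $s$ small gives $\|p-p^*\|_\infty\le\varepsilon$ again.

To obtain (ii) when $\varepsilon>0$, move from $p$ a fraction $(f(p)-w)/\varepsilon$ of the way to $p^*$. Q.E.D.

## 2.2 A Family of Transportation Problems

We first explain the plan. There will be origins $Y_1,\dots,Y_n$ with prices $y_1,\dots,y_n$, and digit $k$ of the counter is 1 when $y_k>0$. If $S$ is the set of zero digits, the subproblem returns a column which requires, roughly, that $\sum_{k\in S}y_k$ exceed a constant. Suppose that raising $y_k$ costs the dual objective an amount proportional to $4^{-k}$. The cheapest response is then to raise the last zero digit and reset the later ones.

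There are two obstacles. Small integer stocks do not supply the weights $4^{-k}$. We make the method create them itself, during a preliminary passage along a chain of origins. Also, old columns must become strictly unattractive when digits are reset. This is the purpose of the destinations called switches.

Throughout, $n$ is sufficiently large and $A$ is either $1$ or $n$. The constants in $O,\Omega,\Theta$ are absolute.

(2.2.1) *Parameters.* Put
$$M=100n^2/A,\quad N=5n+M,\quad H=10^4n^2,\quad Q=5H,\quad E=AQ,$$
$$V=n^{12},\quad\Delta=V/H^2,\quad W=\lceil4\Delta/E\rceil,\quad G_0=50nQH .$$
For $1\le i\le N$ put
$$h_i=H+i,\qquad R_i=Eh_i+\tfrac12EH\max(i-5n,0),\qquad\tau_i=\frac{R_i}{Eh_i},\qquad\theta_i=\frac{\tau_i}{1+\tau_i}.$$
For $1\le k\le n$ let $i_k=2n+2k$. Let $t_{ik}$ be $1$, $2$ or $0$ according as $i<k$, $i=k$ or $i>k$. Put
$$B_{ik}=h_i\big(Q-1+t_{ik}-[i=i_k]\big),\qquad G=G_0+h_N(Q-1).$$

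We shall use the following facts:

- $H\le h_i\le1.02H$ and $H\ge100M$.
- $2\le1+\tau_i\le M$, and $\tau_i=1$ for $i\le5n$.
- $R_N\ge nG_0$.
- $n^2\le E=O(n^3)$, $ME=\Theta(n^4)$, $G=\Theta(n^5)$ and $\Delta=\Theta(n^8)$.
- $0\le B_{i+1,k}-B_{ik}\le2Q$. Indeed, the factor multiplying $h_i$ lies in $[Q-2,Q+1]$, and from $i$ to $i+1$ it changes by an amount in $[-2,1]$.

(2.2.2) *Origins.* There are *chain origins* $Z_1,\dots,Z_N$ of stock $A$, *digit origins* $Y_1,\dots,Y_n$ of stock 1, and *spare origins*, specified below.

(2.2.3) *Destinations.* All demands are 1. Each destination is allotted one spare origin, at which its value is 1. Values not mentioned are 0. A destination *with list* $(X_1,\dots,X_s)$ has value $s+2-i$ at $X_i$, and is said to *begin* at $X_1$.

(i) *Runners.* There are $R_1$ destinations with list $(Z_1,\dots,Z_N)$. For each $i<N$ there are a further $R_{i+1}-R_i$ with list $(Z_i,\dots,Z_N)$. Among these $R_N$ runners choose $n$ disjoint groups of size $G_0$, and append $Y_k$ to the lists in the $k$-th group.

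(ii) *Transfers.* For each pair $i<l\le N$ there are $E$ destinations with list $(Z_i,Z_l)$. For each $i<N$ and $k\le n$ there are $B_{i+1,k}-B_{ik}$ with list $(Z_i,Y_k)$.

(iii) *Anchors.* For each $k\le n$, one destination has value $V/n$ at $Y_k$. It is counted as beginning at $Y_k$.

(iv) *Switches.* For each $k\le n$ there are $E$ switches of index $k$, counted as beginning at $Z_N$. Their values are
$$W\text{ at }Z_N,\qquad\zeta_k+n^3\text{ at }Z_k,\qquad2n^3+j\text{ at }Y_j\text{ for each }j<k .$$
The integer $\zeta_k$ is defined in (2.2.4).

(v) *Fillers.* Add destinations with one-element lists until exactly $B_{1k}$ destinations begin at $Y_k$, exactly $Eh_1+R_1$ begin at $Z_1$, and exactly $Eh_1$ begin at each other $Z_l$.

Step (v) is possible. Apart from the first $R_1$ runners, at most $E+EH/2+NE+2nQ\le EH$ destinations already begin at $Z_i$ for $i<N$. Only $nE$ begin at $Z_N$, and one at each $Y_k$.

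There are $m=\Theta(n^6)$ destinations, and the values on lists are at most $N+2=O(n^2)$.

To balance the problem, the spare origins must have total stock $m-AN-n$, which is at least $m/2$. If $A=n$ we use a single spare origin. If $A=1$ we use spare origins of stock 1. In either case we allot them so that the number of destinations sharing a spare origin is at most twice its stock.

(2.2.4) *Chain columns.* For $1\le i\le N$ define the column $\sigma_i$ as follows. A destination with a list goes to its first entry outside $\{Z_1,\dots,Z_{i-1}\}$, or to its spare origin if there is none. Anchors go to their digit origins, and switches go to $Z_N$.

Adding up (i), (ii) and (v), the loads of $\sigma_i$ are
$$0\text{ on }Z_l\ (l<i),\qquad(1+\tau_i)Eh_i\text{ on }Z_i,\qquad Eh_i\text{ on }Z_l\ (l>i),\qquad B_{ik}\text{ on }Y_k. \tag{1}$$
Its value is
$$\beta_i=V+nEW+O(n^8), \tag{2}$$
and does not depend on the $\zeta_k$.

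By (1), the equations $\langle\ell^{\sigma_i},p\rangle=\beta_i$ $(i\le N)$ are triangular in the chain prices. Let $z^\circ$ be their solution when all other prices are 0, and put $\zeta_k=\lfloor z^\circ_k\rfloor$. We shall see in (11) that $0\le\zeta_k\le2\Delta/E$.

Consequently all values lie in $[0,n^{11}]$, and some are 0. The costs are $c_{kj}=n^{11}-v_{kj}$, so that $C=n^{11}$.

(2.2.5) *Digit columns.* For $S\subseteq\{1,\dots,n\}$ define the column $\sigma_S$ as follows.

- A destination with a list goes to $Y_k$ if its list contains $Y_k$ and $k\in S$. Otherwise it goes to its spare origin.
- Anchors go to their digit origins.
- If $k\in S$ and $k\ne\min S$, the switches of index $k$ go to $Y_j$, where $j$ is the predecessor of $k$ in $S$. Otherwise they go to $Z_k$.

Let $e_k(S)$ be 1 if the switches of index $k$ go to $Z_k$, and 0 otherwise. Put
$$\gamma_k(S)=G+E\,[k\ne\max S]-[k=\min S]\quad(k\in S),\qquad\gamma_k(S)=0\quad(k\notin S).$$
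Exactly $G_0+B_{Nk}-1=G-1$ lists contain $Y_k$. Hence the loads of $\sigma_S$ are
$$Ee_k(S)\text{ on }Z_k\ (k\le n),\qquad0\text{ on }Z_l\ (l>n),\qquad e_k(S)+\gamma_k(S)\text{ on }Y_k. \tag{3}$$

(2.2.6) *Stages.* A stage consists of a set of columns and an equally large set of origins, called *tight*.

For $0\le i<N$, *stage $i$* has the columns $\sigma_1,\dots,\sigma_i$ and the tight origins $Z_1,\dots,Z_i$.

For $J\subseteq\{1,\dots,n\}$, *stage $J$* has all the chain columns and the digit columns $\sigma_{S_j}$, $j\in J$, where
$$S_j=\{j\}\cup\{k<j\mid k\notin J\}.$$
Its tight origins are all the $Z_l$ and the $Y_j$ with $j\in J$.

We order the stages by taking $0,\dots,N-1$ first, and then the sets $J$ by increasing $\sum_{j\in J}2^{n-j}$.

## 2.3 The Weights of a Stage

(2.3.1) LEMMA. At each stage there is exactly one choice of real weights $\mu$ on the columns of the stage that makes load equal to stock at the tight origins. These weights are positive, their sum is at most $2/(QH)$, and they leave positive slack at every other origin.

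*Proof.* Columns outside the stage are given weight 0. Put
$$\omega_i=Qh_i\mu^{\sigma_i},\qquad\nu_j=Q\mu^{\sigma_{S_j}},\qquad\psi_l=1-\sum_{i\le l}\omega_i .$$
Put $\varepsilon_l=\sum_j\nu_je_l(S_j)$ for $l\le n$, and $\varepsilon_l=0$ for $l>n$. By (1) and (3), the constraint at $Z_l$ reads
$$(1+\tau_l)\omega_l+\varepsilon_l\le\psi_{l-1}, \tag{4}$$
and the constraint at $Y_k$ reads
$$(Q-1)(1-\psi_N)+\Big(\sum_it_{ik}\omega_i+\varepsilon_k\Big)-\omega_{i_k}+\sum_j\nu_j\gamma_k(S_j)\le Q. \tag{5}$$
The large parenthesis in (5) is the load on $Z_k$ divided by its stock.

*Case 1. Stage $i$.* Equality in (4) for $l\le i$ gives $\psi_l=\theta_1\cdots\theta_l$ and $\omega_l=\psi_{l-1}/(1+\tau_l)>0$. For $l>i$ we have $\omega_l=0$ and $\psi_{l-1}=\psi_i>0$, so (4) is strict. Since $\psi_N>0$ and the parenthesis is at most 1, (5) is strict.

*Case 2. Stage $J$.* Now (4) is an equality for all $l$. Put $\chi=2^n\psi_n$. The equations with $l>n$ give
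$$\psi_l=\chi\,\theta_1\cdots\theta_l\quad(l\ge n),\qquad\omega_{i_k}=\chi\,2^{-i_k}.$$
The parenthesis in (5) equals 1, so (5) becomes
$$\sum_{j\in J}\nu_j\gamma_k(S_j)\le\chi\alpha_k,\qquad\text{where }\alpha_k=2^{-i_k}+(Q-1)\theta_1\cdots\theta_N. \tag{6}$$
Since $\theta_1\cdots\theta_N\le2^{-5n}$, we have $\alpha_k=(1+o(1))4^{-n-k}$, uniformly in $k$.

An element $k$ of $J$ belongs to $S_j$ only when $j=k$. Equality in (6) for $k\in J$ therefore means
$$\nu_j=\chi\alpha_j/\gamma_j(S_j)\qquad(j\in J).$$
It follows that $\varepsilon_l=\chi\bar\varepsilon_l$, with fixed numbers $\bar\varepsilon_l\in[0,4^{-n}]$.

The equations (4) with $l\le n$ say that $\psi_l=(\psi_{l-1}+\varepsilon_l)/2$. Hence
$$\chi=1+\chi\sum_{l\le n}2^{l-1}\bar\varepsilon_l .$$
This determines $\chi$, and with it all the weights. It also shows that $1\le\chi\le2$.

Thus the $\nu_j$, and the $\omega_l$ with $l>n$, are positive. For $l\le n$,
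$$2\omega_l=\psi_{l-1}-\varepsilon_l\ge2^{1-l}-2\cdot4^{-n}>0 .$$

Let $k\notin J$. Only indices $j>k$ contribute to (6), and $\gamma_k(S_j)\le G+E\le2\gamma_j(S_j)$. The left side of (6) is therefore at most
$$2\chi\sum_{j>k}\alpha_j\le\big(\tfrac23+o(1)\big)\chi\alpha_k ,$$
so the constraint at $Y_k$ is strict.

In both cases $\sum\omega_i<1$ and $\sum\nu_j\le2\cdot4^{-n}$. The total weight is thus at most $2/(QH)$. No column of a stage loads a spare origin with more than twice its stock, so the spare origins have positive slack. Q.E.D.

## 2.4 The Prices of a Stage

By Lemma (2.3.1), the square matrix of loads of a stage on its tight origins is nonsingular. So for each real $t$ there is a unique price vector $p(t)$, affine in $t$, which vanishes off the tight origins and satisfies
$$\langle\ell^\sigma,p(t)\rangle=\beta^\sigma+t$$
for the columns of the stage. Chapter III needs only $t=0$. Other values of $t$ are used in Chapter IV.

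(2.4.1) LEMMA. Let $-n^8\le t\le0$ and $p=p(t)$.

(i) The prices of the tight origins lie strictly between $N+2$ and $n^8/4$.

(ii) At $p$, every destination has a unique origin of largest net value. The resulting column $\sigma$ is $\sigma_{i+1}$ at stage $i$. At stage $J$ it is $\sigma_S$, where $S$ is the complement of $J$. It satisfies $\langle\ell^\sigma,p\rangle<\beta^\sigma+t$.

(iii) At stage $J$, let $S'$ be the complement of a set preceding $J$. Then $\sigma=\sigma_{S'}$ either belongs to the stage or satisfies $\langle\ell^\sigma,p\rangle>\beta^\sigma+t$.

*Proof.* Write $z_l$ and $y_k$ for the prices of $Z_l$ and $Y_k$, and set $y_l=0$ for $l>n$. Put $u_l=Ez_l+y_l$. Put $\hat y_l=y_k$ if $l=i_k$, and $\hat y_l=0$ otherwise. Let $I$ be the number of chain columns in the stage. Parts a) and b) are vacuous if $I=0$.

**a) The chain equations.** At stage $i$ we have $y=0$. At stage $J$ we treat $y$ for the moment as a parameter in the box $[0,2V/G]^n$, so that $y_k=O(n^7)$. By (1), the equation of $\sigma_l$ is
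$$(1+\tau_l)u_l+\sum_{s>l}u_s+(Q-1)\sum_ky_k-\hat y_l=\frac{\beta_l+t}{h_l}.$$
Subtracting consecutive equations gives $(1+\tau_l)u_l=\tau_{l+1}u_{l+1}+\delta_l$ for $l<I$, while $(1+\tau_I)u_I=\delta_I$. Here
$$\delta_l=\frac{\beta_l+t}{h_l}-\frac{\beta_{l+1}+t}{h_{l+1}}+\hat y_l-\hat y_{l+1}\quad(l<I),\qquad\delta_I=\frac{\beta_I+t}{h_I}-(Q-1)\sum_ky_k .$$
Hence
$$\tau_lu_l=\sum_{s=l}^I\theta_l\cdots\theta_s\,\delta_s. \tag{7}$$

By (2), we have $\delta_l=(V+nEW)/(h_lh_{l+1})+O(n^7)$ for $l<I$. Also $nEW=O(n^9)$, and $(Q-1)\sum y_k\le2nQV/G_0=0.04H\Delta$. Therefore
$$0.9\Delta\le\delta_l\le1.1\Delta\quad(l<I),\qquad\delta_I\ge0.9H\Delta,\qquad\sum_{l\le I}\delta_l\le2H\Delta. \tag{8}$$

**b) The size of the chain prices.** From (7) and (8),
$$\frac{0.9\Delta}{1+\tau_l}\le u_l\le2H\Delta .$$
For $l\le n$ we have $\tau_l=1$ and $y_l=o(\Delta)$. For $l>n$ we have $Ez_l=u_l$. So for all $l\le I$,
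$$N+2<\frac{0.9\Delta}{ME}\le z_l\le\frac{2H\Delta}{E}<\frac{n^8}4. \tag{9}$$
If $I=N$, then also
$$z_N\ge\frac{0.9H\Delta}{ME}\ge\frac{90\Delta}{E}>W. \tag{10}$$

**c) The first $n$ chain prices.** Let $I=N$ and $k\le n$. In (7) with $l=k$, the coefficients with $s\le2n$ have sum at most 1, and each later coefficient is at most $2^{-n}$. Hence $u_k\le1.1\Delta+2^{1-n}H\Delta\le2\Delta$. Taking $y=0$ and $t=0$ gives
$$0\le\zeta_k\le2\Delta/E. \tag{11}$$

For $s\le2n$, the number $\delta_s$ does not depend on $y$, and depends on $t$ only through the term $t/(h_sh_{s+1})$. Comparison with the case $y=0$, $t=0$ gives
$$|u_k-Ez^\circ_k|\le n^8/H^2+2^{2-n}H\Delta\le n^4. \tag{12}$$
Thus
$$z_k=\zeta_k-y_k/E+O(n^2). \tag{13}$$
In words, raising the price of $Y_k$ lowers the price of $Z_k$.

**d) The digit equations.** From (2.2.5),
$$\beta^{\sigma_S}=V+E\sum_ke_k(S)\zeta_k+O(n^8).$$
Put $F_S(y)=\beta^{\sigma_S}+t-\sum_ke_k(S)u_k$. This is an affine function of $y$. By (12), it equals $V+O(n^8)$ on the box, uniformly in $S$. By (3),
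$$\langle\ell^{\sigma_S},p\rangle-\beta^{\sigma_S}-t=\sum_{k\in S}\gamma_k(S)y_k-F_S(y). \tag{14}$$

The remaining conditions of stage $J$ are therefore
$$y_j=F_{S_j}(y)/\gamma_j(S_j)\quad(j\in J),\qquad y_k=0\quad(k\notin J).$$
Since $\gamma_j(S_j)\in\{G-1,G\}$, the right sides define an affine map of the box into itself. It has a fixed point, which by uniqueness yields $p(t)$. So the estimates above apply to $p(t)$, and
$$y_j=\Theta(n^7)\qquad(j\in J). \tag{15}$$
Together with (9), this proves (i).

**e) The subproblem.** By (i), a destination with a list chooses its first entry that is not tight, or its spare origin if there is none. An anchor chooses its digit origin.

At stage $i$ we have $z_N=0$. By (11), and since $\Delta/E=\Omega(n^5)$, the value $W$ exceeds all other values of a switch. The switches therefore choose $Z_N$, and the column is $\sigma_{i+1}$. It puts no load on tight origins, so $\langle\ell^{\sigma_{i+1}},p\rangle=0<\beta_{i+1}+t$.

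At stage $J$, by (10), (13) and (15), a switch of index $k$ has net value

- $n^3+y_k/E+O(n^2)$ at $Z_k$;
- $2n^3+j$ at $Y_j$, for $j<k$ with $j\notin J$;
- at most 1 everywhere else.

If $k\in J$, then $y_k/E=\Omega(n^4)$ and the switch chooses $Z_k$. If $k\notin J$, it chooses $Y_j$ for the largest $j<k$ outside $J$, or $Z_k$ if there is no such $j$. So the column is $\sigma_S$, with $S$ the complement of $J$. For this $S$, the right side of (14) is $-F_S(y)<0$. This proves (ii).

**f) Old columns.** Let $J'$ precede $J$, and let $j$ be the least index at which they differ. Then $j\in J\setminus J'$, and the complement $S'$ of $J'$ satisfies $S'\cap\{1,\dots,j\}=S_j$.

If $S'\ne S_j$, then $S'$ has the same minimum as $S_j$ and a larger maximum. Hence $\gamma_j(S')=\gamma_j(S_j)+E$. The right side of (14) for $S'$ is then at least
$$F_{S_j}(y)+Ey_j-F_{S'}(y)=Ey_j+O(n^8).$$
This is positive, because $Ey_j=\Omega(n^9)$. Q.E.D.

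# CHAPTER III

# THE NUMBER OF STEPS

## 3.1 Polynomial Termination of the Relaxation Method

Put $\kappa=2D\sqrt r$ and $q_0=\lceil2\kappa^2\ln(2\kappa^3C)\rceil$.

(3.1.1) THEOREM. Consider a transportation problem with integer data as in paragraph 1.1, and let $w\ge f^*+1/2$. Start the relaxation method at $p^0=0$, with $\lambda^q=1$ for $q<q_0$ and $\lambda^q=2$ afterwards. However ties in the subproblem are broken, the method reaches $P_w$ in at most
$$q_0+8\kappa^2r^2(1+\log_2\kappa)$$
steps.

*Proof.* Let $\rho_q$ be the distance from $p^q$ to $P_w$, and let $s_q$ be the length of step $q$. The sequence $\rho_q$ is non-increasing, because no step increases the distance to any point of $P_w$.

A violated inequality has $g^\sigma\ne0$, since $P_w$ is not empty. Thus $1\le\|g^\sigma\|\le2D$. By Lemma (2.1.1), $f(p^q)-w\ge\rho_q/\sqrt r$. So the hyperplane used at step $q$ is at distance at least $\rho_q/\kappa$ from $p^q$.

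**a) The projections.** For $q<q_0$ we get Agmon's inequality $\rho_{q+1}^2\le(1-\kappa^{-2})\rho_q^2$. Also $\rho_0\le\sqrt r\,DC=\kappa C/2$. If the method has not stopped by step $q_0$, it follows that
$$\rho_q\le1/(4\kappa^2)\qquad(q\ge q_0).$$

**b) The length of the remaining path.** Let $q\ge q_0$ and $\rho_q>0$. For $x\in P_w$, let $\eta_i(x)$ be its distance from the hyperplane used at step $i$. A reflexion satisfies
$$\|p^{i+1}-x\|^2=\|p^i-x\|^2-2s_i\eta_i(x). \tag{16}$$

Apply Lemma (2.1.1) to the point of $P_w$ nearest to $p^q$, with the level $w-\rho_q/\sqrt r\ge f^*$. We obtain a point $x$ with
$$\|p^q-x\|\le2\rho_q,\qquad f(x)\le w-\rho_q/\sqrt r .$$
Then $\eta_i(x)\ge\rho_q/\kappa$ for every $i$. Summing (16) gives
$$\sum_{i\ge q}s_i\le2\kappa\rho_q. \tag{17}$$

On the other hand $s_i\ge2\rho_i/\kappa$. Hence every $T=2\kappa^2$ reflexions at least halve $\rho$. By (17), the sequence has a last point or a limit $p^\infty$, and this point lies in $P_w$.

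**c) Each scale of $\rho_q$ is visible at $p^\infty$.** Sum (16) with $x=p^\infty$:
$$\rho_q^2\le\|p^q-p^\infty\|^2=2\sum_{i\ge q}s_i\eta_i(p^\infty).$$
By (17), some $i\ge q$ has $\eta_i(p^\infty)\ge\rho_q/(4\kappa)$. The hyperplane of step $i$ separates $p^i$ from $p^\infty$, so also $\eta_i(p^\infty)\le\|p^i-p^\infty\|\le2\kappa\rho_q$. The slack of the corresponding inequality at $p^\infty$ therefore lies in $[\rho_q/(4\kappa),\,2\kappa^2\rho_q]$.

If $\sigma$ is the column used at step $i$, this slack equals
$$\big(w-f(p^\infty)\big)+\sum_jd_j\Big(\max_l(v_{lj}-p^\infty_l)-\big(v_{\sigma(j)j}-p^\infty_{\sigma(j)}\big)\Big).$$
Counting the $j$-th parenthesis $d_j$ times, this is a sum of $D+1\le\kappa$ non-negative terms. The largest term $\xi$ satisfies
$$\frac{\rho_q}{4\kappa^2}\le\xi\le2\kappa^2\rho_q<1. \tag{18}$$

The values are integers. So $\xi$ is either $w-f(p^\infty)$ or the fractional part of $p^\infty_k-p^\infty_l$ for some $k\ne l$. Thus $\xi$ belongs to a set of at most $r^2$ numbers, and this set does not depend on $q$.

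**d) Counting.** Consider those indices $q_0,\,q_0+T,\,q_0+2T,\dots$ at which a step is made. From each to the next, $\rho_q$ at least halves. By (18), one number $\xi$ can serve at most $1+\log_2(8\kappa^4)=4(1+\log_2\kappa)$ of them. There are therefore at most $4Tr^2(1+\log_2\kappa)$ reflexions. Q.E.D.

(3.1.2) COROLLARY. For integer data, and without prior knowledge of $f^*$, the value $f^*$ and an optimal price vector can be found with
$$O\big(rD^2(r^2\log2D+\log C)\log(2DC)\big)$$
calls to the subproblem. For unit demands this is polynomial in the size of the problem.

*Proof.* The value $f^*$ is an integer in $[0,DC]$. For an integer $u$, run the method with $w=u+1/2$ for the number of steps given in (3.1.1). Abandon the run if a violated inequality has $g^\sigma=0$. The run reaches $P_w$ exactly when $f^*\le u$.

Bisection therefore yields $f^*$ and a point $p$ with $f(p)\le f^*+1/2$. By Lemma (2.1.1), one of the at most $r+1$ vectors $p^{(\theta)}$ is optimal. Q.E.D.

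*Remark.* A step multiplies a common denominator of $p^q$ and $w$ by at most $4D^2$. For unit demands, these runs can thus be carried out in exact arithmetic in polynomial time.

## 3.2 Exponential Length of Column Generation

(3.2.1) THEOREM. For every sufficiently large $n$ there are

(i) a transportation problem with $106n+1$ origins and $O(n^6)$ destinations of demand 1, and

(ii) an assignment problem of order $O(n^6)$,

both with integer costs in $[0,n^{11}]$, on which the method (1.2.2) generates more than $2^n$ columns, whichever nonbasic columns it discards.

In each of the first $2^n$ iterations, the restricted master has unique primal and dual optimal solutions, its optimal basis is nondegenerate, and the subproblem has a unique solution. In none of them is the value of the restricted master, or its price vector, optimal for the full problem.

*Proof.* Take the problem of paragraph 2.2, with $A=n$ for (i) and $A=1$ for (ii). We show by induction that the method passes through the $N+2^n$ stages in order.

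To a stage attach the basis made of its columns, the slack variables of the origins that are not tight, and the artificial variable. By Lemma (2.3.1) this is a basis, and all its variables are positive. Its multipliers are $p(0)$ on the stock rows and 0 on the convexity row. The basis of stage 0 is the initial one.

Suppose that the restricted master contains the columns of a stage, and that all its columns were generated at earlier stages. By Lemma (2.4.1), parts (i) and (iii), every nonbasic variable has negative reduced value. The basis is therefore optimal, and both optimal solutions are unique. By part (ii), the subproblem returns a uniquely determined column of positive reduced value.

It remains to check that the next stage needs only this column and columns that are now basic. At stage $i$ the new column is $\sigma_{i+1}$, and the claim is clear.

At a stage $J$ other than the last, let $S$ be the complement of $J$ and let $j=\max S$. The next stage is
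$$J^+=\{k\in J\mid k<j\}\cup\{j\}.$$
For $k\in J$ with $k<j$, the set $S_k$ is the same for $J$ and $J^+$. The set $S_j$ of $J^+$ is $S$, whose column has just been generated. This completes the induction, whatever has been discarded.

Finally, the columns of a stage have value at most $2V$. By Lemma (2.3.1), the restricted master has value at most $4V/(QH)$. On the other hand $f^*\ge V$, since all anchors can be served by their digit origins.

Since the subproblem has a unique solution $\sigma$, the function $f$ is differentiable at $p(0)$, with gradient $a-\ell^\sigma$. The load of $\sigma$ on $Z_N$ is either 0 or at least $EH$, and so differs from the stock $A$. Hence $p(0)$ is not optimal. Q.E.D.

*Remark.* The start need not be artificial. If surplus stock is allowed, add an origin with stock $D+1$ and cost $C$ to every destination. The subproblem never chooses it during the stages, and its row always has positive slack. The artificial variable can then be replaced by the feasible schedule that ships everything from this origin, and the run is unchanged.

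# CHAPTER IV

# WHAT FOLLOWS?

## 4.1 The Traveling Salesman Problem

Fix a city $O$ in a complete graph. A *1-tree* is a spanning tree on the other cities together with two edges at $O$. The Held–Karp bound [10] is the least cost of a convex combination of 1-trees in which every city has mean degree at most 2. Counting edges shows that all mean degrees then equal 2.

Column generation for this program is defined as in (1.2.2). The artificial variable costs the number of cities times the largest edge cost. As before, the value of an edge is the largest cost minus its own cost, so the artificial variable has value 0. The net value of an edge is its value minus the prices of its two ends, and the subproblem finds a 1-tree of largest net value.

(4.1.1) THEOREM. For every sufficiently large $n$ there is a symmetric traveling salesman problem with $O(n^6)$ cities and integer costs in $[n^{11},2n^{11}]$ on which this method generates more than $2^n$ 1-trees, whichever nonbasic columns it discards. The costs satisfy the triangle inequality.

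During the first $2^n$ iterations the solutions of the restricted master, of its dual and of the subproblem are unique, and the cost of the restricted master exceeds the length of a shortest tour.

*Proof.* Take the problem of paragraph 2.2 with $A=1$. Call the chain and digit origins *active*. The cities are the origins, the destinations and a new city $O$.

Form a cycle which starts at $O$, passes through all active origins, then through all spare origins, and returns to $O$. Assign values as follows.

- An edge of the cycle has value $n^8$ if it has an active end, and 2 otherwise. Let $B=O(n^{10})$ be the total value of the cycle.
- The edge joining origin $k$ to destination $j$ has value $v_{kj}$, except that the edge joining $Y_1$ to its anchor has its value lowered by $B$.
- Every other edge has value 0.

The cost of an edge is $2n^{11}$ minus its value. The triangle inequality follows from the range of the costs.

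To a chain or digit column $\sigma$ attach the 1-tree made of the cycle and the edges $\{\sigma(j),j\}$. Its value is $\beta^\sigma$. Its degrees are $2+\ell^\sigma_k$ at origin $k$, 2 at $O$, and 1 at the destinations.

**a) The weights.** Let $\mu$ be the weights of a stage, and $s$ their sum. Give the corresponding 1-trees the weights $2\mu/(1+2s)$. These have sum less than 1. The weighted degree at origin $k$ is
$$\frac{4s+2\sum_\sigma\ell^\sigma_k\mu^\sigma}{1+2s}.$$
This equals 2 at the tight origins and is smaller at the others. The weighted degree is also less than 2 at $O$ and at the destinations.

If $L$ is the load matrix of the stage, the degree matrix on the tight origins is $L+2\,\mathbf 1\mathbf 1^{\mathsf T}$. Since $L\mu=\mathbf 1$, its determinant is $(1+2s)\det L\ne0$. So each stage again gives a nondegenerate feasible basis.

**b) The multipliers.** For $-n^8\le t\le0$, Lemma (2.3.1) gives
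$$0\le\sum_kp_k(t)=\sum_\sigma\mu^\sigma(\beta^\sigma+t)\le\frac{4V}{QH}\le\frac{n^8}2 .$$
By continuity, some $t$ in this interval satisfies $t=-2\sum_kp_k(t)$. Use the prices $p(t)$ at the origins, and 0 at the other cities and on the convexity row. The reduced value of the 1-tree attached to $\sigma$ is then
$$\beta^\sigma+t-\langle\ell^\sigma,p(t)\rangle .$$
Thus these are the multipliers of the basis, and Lemma (2.4.1) gives the same signs of reduced values as before.

**c) The subproblem.** Let $\sigma$ be the column of Lemma (2.4.1)(ii). The modified anchor still prefers $Y_1$. We claim that the 1-tree attached to $\sigma$ is the unique best one.

All edges of this 1-tree have net value at least 1. The edges of the cycle have net value at least 2, and those with an active end have net value more than $n^8/2$.

The edges at $O$ outside the cycle have net value at most 0, so the choice at $O$ is correct. For the spanning tree, it suffices to show that each unused edge is strictly worse than every edge on the tree path between its ends.

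This is clear for edges of value 0. Any other unused edge joins a destination $j$ to an origin $k\ne\sigma(j)$. The path consists of the edge $\{\sigma(j),j\}$, which is strictly better, and of edges of the cycle. If $k$ or $\sigma(j)$ is spare, the unused edge has net value at most 1. If both are active, it has net value at most $W<n^8/2$, and the cycle edges on the path have active ends. The claim follows.

The induction in the proof of (3.2.1) now applies. At each stage the restricted master has value $2\sum_kp_k(t)\le n^8$. A tour containing the $n$ disjoint edges that join the anchors to their digit origins has value at least $V-B>n^8$. Q.E.D.

## 4.2 Conclusions

On the problem Goffin chose, and with unit demands, the relaxation method needs polynomially many calls to the subproblem, while column generation can need $2^{\Omega(r)}$ calls for $r$ origins. For assignment problems of order $r$, and for traveling salesman problems on $r$ cities, the lower bound obtained is $2^{\Omega(r^{1/6})}$.

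Slow column generation is often associated with degeneracy and with the choice among optimal multipliers; see [18]. Neither plays a part in our examples, so no anti-cycling rule and no choice of linear programming solver shortens the run. The data are also small. The exponentially small weights in (6) are created by the bases of the master program, whereas the level sets of $f$ are well conditioned by Lemma (2.1.1). The relaxation method depends only on the latter.

The results have the following limits.

(i) The upper bound is polynomial in $D$, not in $\log D$. It produces the optimal value and optimal prices, rather than a shipping schedule. We prove no corresponding upper bound for the Held–Karp program.

(ii) The lower bounds are for the start specified in (1.2.2), and for methods which use the multipliers of the restricted master without stabilization.

(iii) The transportation master has a single convexity row, as in [6]. With one such row per destination it has only $rm$ columns, but it is then the original program, whose size the decomposition was meant to avoid.

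(iv) The constants are large, and the examples say nothing about typical problems.
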